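# When Does a Hidden Payload Add Its Kolmogorov Complexity? A Polynomial-Time Embedding and a Sharp Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shportko claimed that hiding a payload $P$ in a covertext $x$ always yields a stegotext $y$ with $K(y)\ge K(x)+K(P)-O(\log n)$. This fails in general, because an encoder can overwrite information. We ask how much an encoder can hide if it is *required* to satisfy the inequality, may change the text only slightly, and knows nothing about its structure.

For every memoryless paraphraser we construct a polynomial-time embedding that, on every covertext and all typical payloads of feasible rate, satisfies
$$K(y)=\min\{K(x)+|P|,\ \kappa(x)\}+o(n).$$
Here $\kappa(x)$ is the expected complexity of a paraphrase carrying no payload. Below the threshold, the exact identity $K(y)=K(x,P)+O(1)$ holds.

We then determine, for every finite alphabet and substitution cost, the largest rate at which a computable embedding can satisfy the inequality on all covertexts of complexity at most $\alpha n$. For binary texts with $\alpha=h(p)$ and at most $Dn$ changes, it is $h(p+D-2pD)-h(p)$, where $h$ is binary entropy. Every smaller rate is achieved in polynomial time.

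## 1 Introduction

A system that rewrites text can hide a message in its choices among equivalent wordings. Shportko [16] argues that this leaves a trace in Kolmogorov complexity: a meaning-preserving embedding of an independent payload $P$ into $x$ should give a stegotext $y$ with
$$K(y)\ \ge\ K(x)+K(P)-O(\log n).\tag{1}$$

The claim does not hold as stated. The definition of equal meaning in [16] asks for a string $S$ from which both texts can be computed, and the pair $S=(x,y)$ always qualifies. Overwriting half of an incompressible $x$ with an independent random payload then violates (1). The proof assumes that $S$, and hence $x$, can be recovered from $y$.

So (1) is a property that an embedding may or may not have. We call it *additivity*. It says that the embedding destroys almost none of the original, as one would require of an auditable watermark. It is hard to guarantee because the promise that $x$ is compressible does not tell an algorithm where the redundancy lies.

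This raises two questions. Is there an efficient embedding whose output complexity can be determined on every covertext? And up to what rate can one embedding be additive on all compressible covertexts? We prove the following.

1. Every computable paraphraser yields a computable embedding for which $K(y)$ is distributed like the smaller of $K(x)+|P|$ and the complexity of an ordinary paraphrase, up to $O(\log n)$ (Section 3).
2. For memoryless paraphrasers this law is attained in polynomial time, without a key, up to $o(n)$. Below the threshold the covertext can be restored exactly and (1) holds (Section 4).
3. The capacity of additive embedding has a single-letter minimax formula, with polynomial-time achievability and a converse for all computable encoders. As a consequence we obtain explicit lossless expanders of optimal rate whose edges are short in Hamming distance (Section 5).

## 2 Related Work

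Write $p*D=p+D-2pD$.

**Increasing complexity by small changes.** Let $x$ be a binary string with $K(x)\ge h(p)n$, and let $p+D\le 1/2$. Buhrman, Fortnow, Newman and Vereshchagin [2] showed that some change of $Dn$ bits raises its complexity to about $h(p+D)n$. Kozachinskiy and Vereshchagin [9] study the possible values of this maximum. Neither result supplies an algorithm that finds the change. Zimand [23] increases complexity algorithmically, with no distortion constraint.

The closest work is by Posobin and Shen [14]. They prove that independent bit flips of rate $D$ raise the complexity to $h(p*D)n-o(n)$, and that this is tight for independent flips. Their noise has entropy $h(D)n$, which exceeds the gain. We obtain the same gain in polynomial time from only $(h(p*D)-h(p))n$ random bits, which is optimal, and those bits remain readable in the output. We also show that no computable procedure guarantees a larger gain.

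**Reversible data hiding.** Fridrich, Goljan and Du [4] make room for a payload by compressing part of the host. Kalker and Willems [8] found the reversible capacity $\max\,[H(Y)-H(X)]$ of a *known memoryless* host, and Steinberg [19] treated decoders with side information about the host. Our formula is a minimax counterpart for individual covertexts. Its minimization is related to the conditional entropy bound of Witsenhausen and Wyner [21].

**Pseudorandomness.** Section 3 uses random binning and Muchnik's method [12] of enumerating the exceptional vertices of a random graph. That a random sample of positions inherits the entropy rate of a source is due to Nisan and Zuckerman [13] and Vadhan [20]. Permuting positions and applying short codes appears in Smith [18]. The step we add is an invariant showing that *all* blocks can be processed in turn with only $o(n)$ loss. Explicit lossless expanders are known [3, 5, 7], but those constructions do not constrain the Hamming length of an edge.

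## 3 Theoretical Results

**Notation.** Texts are strings in $\Sigma^n$, where $\Sigma\supseteq\{0,1\}$ is finite. Logarithms are binary, $\Lambda=\log|\Sigma|$, and $K$ is prefix complexity. All statements are for sufficiently large $n$. Error terms may depend on fixed parameters but never on strings, including strings used as conditions.

We use three standard facts [10].

- **(F1)** $K(u,v\mid z)=K(u\mid z)+K(v\mid u,z)+O(\log n)$ for $u,v$ of length $O(n)$.
- **(F2)** $\sum_u2^{-K(u\mid z)}\le1$. If $p(u\mid z)$ is lower semicomputable and $\sum_up(u\mid z)\le 1$, then $K(u\mid z)\le-\log p(u\mid z)+O(1)$.
- **(F3)** Changing one letter of a text changes $K(\cdot\mid z)$ by $O(\log n)$.

McDiarmid's inequality [11] states that a function of $N$ independent variables, each able to change it by at most $c$, deviates from its mean by more than $\tau$ with probability at most $2e^{-2\tau^2/(Nc^2)}$. Hoeffding's inequality [6] gives the same bound for a sum of $N$ terms of range $c$, drawn independently or without replacement.

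**Definition 1 (Typical Payload).** A binary string $P$ of length $O(n)$ is *typical* for $x\in\Sigma^n$ if $K(P\mid x)\ge|P|-\sqrt n$.

All but a $2^{-\sqrt n}$ fraction of the payloads of each length are typical. Throughout, $\delta=2^{-\lceil n^{3/5}\rceil}$.

**Lemma 2.** *Let $E\subseteq\{0,1\}^k$, with $k=O(n)$, be enumerable from $x$ and $O(\log n)$ further bits. If $E$ has density at most $\delta$, it contains no typical payload. If it has density at least $1-\delta$, it contains every typical payload.*

*Proof.* In the first case, an index into $E$ gives $K(P\mid x)\le k-n^{3/5}+O(\log n)$. In the second, enumerate $E$ until density $1-\delta$ is reached and apply the first case to the strings not yet listed. ∎

Typicality is used only through this lemma, so $\sqrt n$ may be replaced by $2\sqrt n$ in Definition 1.

**Definition 3 (Paraphraser).** A *paraphraser* assigns to each $x\in\Sigma^n$ a distribution $\mu_x$ on $\Sigma^n$, with rational probabilities computable from $x$. It may also depend on the payload length $k$. We write $\tilde x$ for a sample from $\mu_x$. The text $x$ is *$k$-admissible* if $k\ge5\log n$ and $\max_y\mu_x(y)\le2^{-k}n^{-4}$.

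A language model prompted to rewrite $x$ is an example, after padding to a common length.

**Theorem 4.** *For every paraphraser there are a constant $c$ and computable maps $\mathrm{Embed}$ and $\mathrm{Extract}_k$ with the following properties for all $k$-admissible $x$.*

*(a) For every $P\in\{0,1\}^k$, the text $y=\mathrm{Embed}(x,P)$ lies in the support of $\mu_x$, and $\mathrm{Extract}_k(y)=P$.*

*(b) For uniform $P$, every string $z$ and every integer $m\le K(x\mid z)+k-c\log n$,*
$$\bigl|\Pr[K(y\mid z)<m]-\Pr[K(\tilde x\mid z)<m]\bigr|\le 2/n .$$

*If $\mu_x$ is computable in time $2^{2^{O(n)}}$, so are both maps.*

*Proof.* Fix $n$ and $k\le\Lambda n$, and consider only admissible $x$.

*Step 1 (The extractor).* Give each text an independent uniform color in $\{0,1\}^k$. The $\mu_x$-mass of color $P$ is a sum of independent terms in $[0,2^{-k}n^{-4}]$ with mean $2^{-k}$. By the multiplicative Chernoff bound it lies in $(1\pm1/n)2^{-k}$ except with probability $2e^{-n^2/3}$. There are at most $|\Sigma|^{2n}$ pairs $(x,P)$, so some coloring works for all of them. Let $\mathrm{Extract}_k$ be this coloring.

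*Step 2 (A random encoder).* Draw each $\mathrm{Embed}(x,P)$ independently from $\mu_x$ conditioned on color $P$. This gives (a). Let $\nu_x$ be the average of these conditional laws over $P$. Then $\nu_x\ge(1-1/n)\mu_x$, so $\nu_x$ and $\mu_x$ differ by at most $1/n$ on every set.

*Step 3 (Few exceptions for every list).* Given a list of $M\ge1$ distinct texts, call $x$ *bad* if some initial segment $B$ of the list has
$$\bigl|\Pr\nolimits_P[\mathrm{Embed}(x,P)\in B]-\nu_x(B)\bigr|>1/n .$$
By Hoeffding's inequality and $2^k\ge n^5$, a given $x$ is bad with probability at most
$$2|\Sigma|^ne^{-2^{k+1}/n^2}\le|\Sigma|^{-n}2^{-2^k/n^2}.$$
These events are independent for different $x$. Hence at least $n^4M2^{-k}$ texts are bad with probability at most $2^{-n^2M}$.

There are at most $|\Sigma|^{nM}$ lists of length $M$. Summing over $M$, some encoder has fewer than $n^4M2^{-k}$ bad texts for every list. Exhaustive search finds the coloring and the encoder within the stated time.

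*Step 4 (Exceptions have short descriptions).* List the texts with $K(\cdot\mid z)<m$ in the order in which they are enumerated. If there are none, (b) is trivial. Otherwise $1\le M\le2^m$. A bad text stays bad as the list grows, so the bad texts are enumerable from $z,n,k,m$. Each therefore has $K(x\mid z)\le m-k+O(\log n)$.

For large $c$, the text $x$ in (b) is thus not bad. Take $B$ to be the whole list and apply Step 2. ∎

Since $K(y)\le K(x)+k+O(\log n)$ always holds, $K(y)$ is distributed like $\min\{K(x)+k,K(\tilde x)\}$ to logarithmic precision. In particular, additivity is decided by the ordinary paraphrase.

**Corollary 5 (Additivity Criterion).** *Let $m=\lfloor K(x)+k-c\log n\rfloor$. The fraction of payloads with $K(y)\ge m$ is within $2/n$ of $\Pr[K(\tilde x)\ge m]$.*

## 4 From Exhaustive Search to Polynomial Time

**Definition 6 (Memoryless Paraphraser).** Let $W$ be a stochastic matrix on $\Sigma$ with rational entries. The paraphrase $\tilde x$ replaces each $x_i$ by an independent sample from $W(\cdot\mid x_i)$. Put
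$$H_W(x)=\sum_iH\bigl(W(\cdot\mid x_i)\bigr),\qquad \kappa(x\mid z)=\mathbb E\,K(\tilde x\mid z),$$
and omit $z$ when it is empty. The *discrepancy* of a pair $(x,y)$ is
$$\max_{a,a'}\Bigl|\#\{i:x_i=a,\ y_i=a'\}-W(a'\mid a)\,\#\{i:x_i=a\}\Bigr| .$$

Discrepancy $o(n)$ means that $y$ makes each substitution about as often as the paraphraser does. By (F3) and McDiarmid's inequality,
$$\Pr\bigl[|K(\tilde x\mid z)-\kappa(x\mid z)|>\tau\bigr]\le2e^{-\Omega(\tau^2/(n\log^2n))}.\tag{2}$$

**Theorem 7.** *Fix $W$ and $\varepsilon>0$. There are polynomial-time maps $\mathrm{Embed}$ and $\mathrm{Extract}$ such that, for every $x\in\Sigma^n$ and every $P$ with $\varepsilon n\le|P|\le H_W(x)-\varepsilon n$, the text $y=\mathrm{Embed}(x,P)\in\Sigma^n$ satisfies the following.*

*(a) $\mathrm{Extract}(y)=P$, and $(x,y)$ has discrepancy $o(n)$.*

*(b) If $P$ is typical for $x$, then $K(y)=\min\{K(x)+|P|,\ \kappa(x)\}+o(n)$.*

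*(c) If $P$ is typical for $x$ and $K(x)+|P|\le\kappa(x)-\varepsilon n$, then $K(x\mid y)=O(1)$ and $K(y)=K(x,P)+O(1)$.*

If $P$ is also independent of $x$, meaning $K(P\mid x)\ge K(P)-O(\log n)$, then (c) gives (1).

We build a slow scheme, speed it up by composition, and then remove the remaining loss by hashing.

### 4.1 A Slow Scheme

Fix a rational $\rho\in(0,1)$.

**Definition 8 (Scheme).** A *scheme with error $e(n)$* consists of maps Embed and Extract and an integer function $\ell(n)=O(ne(n))$ computable in time $\mathrm{poly}(n)$. For all $x\in\Sigma^n$ and $\ell(n)\le k\le\ell(n)+\rho H_W(x)$, the text $y=\mathrm{Embed}(x,P)\in\Sigma^n$ must satisfy:

- **(S1)** For every $P\in\{0,1\}^k$, $\mathrm{Extract}(y)=P$ and the discrepancy is $O(ne(n))$.
- **(S2)** For uniform $P\in\{0,1\}^k$ and every $z$,
$$\mathbb E\,\bigl|K(y\mid z)-\min\{K(x\mid z)+k,\ \kappa(x\mid z)\}\bigr|=O(ne(n)).$$

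**Lemma 9.** *There is a scheme with error $n^{-1/4}$ and running time $2^{2^{O(n)}}$.*

*Proof.* Let $\ell(n)=\lceil\sqrt n\rceil$ and $s=\lceil n^{3/4}\rceil$. Define $\mu_x$ as follows. The first $\lceil2\log n\rceil$ letters spell $k$, and the next $s$ letters are uniform. The rest is a $W$-paraphrase of the corresponding suffix $x'$ of $x$, conditioned on discrepancy at most $n^{2/3}$. This event has probability at least $1/2$.

Every outcome $y$ satisfies
$$-\log\mu_x(y)\ \ge\ s\Lambda+H_W(x')-O(n^{2/3})\ \ge\ \rho H_W(x)+(1-\rho)s\Lambda-O(n^{2/3})\ \ge\ k+4\log n .$$
So Theorem 4 applies. The extractor reads $k$ from the text, and (S1) follows.

By (2) there are integers $\kappa^\pm=\kappa(x\mid z)\pm O(n^{3/4})$ such that a sample of $\mu_x$ has conditional complexity in $[\kappa^-,\kappa^+)$ with probability at least $1-1/n$. Let $m_0=\lfloor K(x\mid z)+k-c\log n\rfloor$. Theorem 4 gives
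$$\Pr[K(y\mid z)<\min\{m_0,\kappa^-\}]\le3/n .$$
If $\kappa^+\le m_0$, it also gives $\Pr[K(y\mid z)\ge\kappa^+]\le3/n$. In all cases $K(y\mid z)\le m_0+O(\log n)$. All these quantities are $O(n)$, so (S2) follows. ∎

### 4.2 Composition

Applying a scheme to consecutive blocks is not enough, because the redundancy of $x$ may sit in a few of them. We use random blocks and track two forecasts of the final complexity. One assumes that all the remaining payload will be added. The other assumes that the remaining letters will be paraphrased. Either forecast can fall, but their minimum stays almost constant.

**Lemma 10.** *Suppose there is a scheme with error $e_0$ and running time $T_0$. Let $b=\lceil\log n\rceil^4$. Then there is a scheme with error $e(n)=e_0(b)+(\log n)^{-1/2}$ and running time $\mathrm{poly}(n)\,T_0(b)$. For the new scheme, the absolute difference in (S2) is $O(ne(n))$ except with probability $2^{-n^{2/3}}$.*

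*Proof.* Write $\mathrm{Embed}_0$ and $\ell_0$ for the given scheme. Put $t=\lceil\log n\rceil$ and $g=t^3$, so that $b=tg$.

*Step 1 (Random blocks).* The *head* consists of the first $s$ positions, where $s\ge n/t$ is least with $b\mid n-s$. Cut the remaining *body* into $N=Lt$ *cells* of $g$ letters each. For a set $S$ of cells, $x_S$ is the restriction of $x$ to $S$, and $S_{<c}$ is the set of cells of $S$ preceding $c$. A set of cells used as a condition includes $n$.

A *seed* of $\sigma=3tN$ bits encodes integers $r_1,\dots,r_N<2^{3t}$. Let $\pi$ be the product of the transpositions $(i,\ 1+(r_i\bmod i))$, as in the Fisher–Yates shuffle. For a uniform seed, each permutation has probability at most $(1+n^{-2})^N/N!\le2/N!$. Changing one $r_i$ changes at most three values of $\pi$. Successive groups of $t$ values of $\pi$ form the *blocks* $U_1,\dots,U_L$.

*Step 2 (The encoder).* Let $\ell(n)=\sigma+L\ell_0(b)$ and $k'=k-\ell(n)$. With $x'$ the body of $x$, put
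$$\theta=\min\Bigl\{\rho,\ \frac{k'}{\lfloor H_W(x')\rfloor+1}\Bigr\},\qquad k_U=\ell_0(b)+\bigl\lfloor\theta\lfloor H_W(x_U)\rfloor\bigr\rfloor .$$
These are computable in polynomial time, since $H_W(x)$ is a fixed rational multiple of the logarithm of an $O(n)$-bit rational. For either value of the minimum,
$$0\le k'-\theta H_W(x')\le\rho s\Lambda+1.\tag{3}$$

Use the first $\sigma$ payload bits as the seed. For $j=1,\dots,L$, let $P_j$ be the next $k_{U_j}$ bits and set $y_{U_j}=\mathrm{Embed}_0(x_{U_j},P_j)$. By (3), between $0$ and $\rho s\Lambda+2L+1$ bits remain. Write the seed and these bits in the head. They fit because $\sigma+L=o(s)$ and $\rho<1$.

The extractor reads the head and then each block. This proves (S1) and the time bound.

*Step 3 (The two forecasts).* Deleting the head changes $K(x\mid z)$, $K(y\mid z)$ and $\kappa(x\mid z)$ by $O(s)$. Also $k=\theta H_W(x')+O(ne(n))$. So from now on $x$ and $y$ denote bodies, and we replace $k$ by $\theta H_W(x)$. At the cost of a factor $2$ in (S2), we take $\pi$ to be uniform.

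Draw one paraphrase $\tilde x$, independent of everything else. For $1\le j\le L+1$, let $J=U_j\cup\dots\cup U_L$, and let $w$ equal $x$ on $J$ and $y$ elsewhere. For $S\subseteq J$, let $w^S$ be $w$ with the cells of $S$ replaced by those of $\tilde x$. Define
$$f(S)=K(w^S\mid z,J),$$
$$A_j=f(\varnothing)+\theta H_W(x_J),\qquad B_j=f(J),\qquad\Phi_j=\min\{A_j,B_j\}.$$

Write $X\lesssim Y$ if $\mathbb E(X-Y)_+=O(be(n))$, and $X\approx Y$ if this holds in both directions. Errors of size $O(t^{7/2})$ are absorbed by this notation. We will show that $\Phi_{j+1}\approx\Phi_j$.

Fix $j\le L$ and condition on the earlier blocks and their payloads. Then $J$ and $w$ are fixed, and $U=U_j$ is a uniform $t$-subset of $J$, independent of $\tilde x$.

*Step 4 (Diminishing returns).* Fix $U$, a cell $c\in U$, and sets $S\subseteq S'\subseteq J\setminus\{c\}$ computable from $J,U,c$ by a fixed program. We claim that
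$$\mathbb E\Bigl(\bigl[f(S'\cup c)-f(S')\bigr]-\bigl[f(S\cup c)-f(S)\bigr]\Bigr)_+=O(t^2).\tag{4}$$

Let $v$ consist of $z,J,U,c$ and the text $w^S$ with cell $c$ deleted. Define $v'$ in the same way from $w^{S'}$. Describing $U$ and $c$ takes $O(t^2)$ bits, so (F1) gives
$$\begin{aligned}f(S\cup c)-f(S)&=K(\tilde x_c\mid v)-K(x_c\mid v)+O(t^2)\\&=K(\tilde x_c\mid x_c,v)-K(x_c\mid\tilde x_c,v)+O(t^2),\end{aligned}$$
and likewise for $S'$ and $v'$. The difference in (4) is therefore $\xi_1+\xi_2+O(t^2)$, where
$$\xi_1=K(\tilde x_c\mid x_c,v')-K(\tilde x_c\mid x_c,v),\qquad\xi_2=K(x_c\mid\tilde x_c,v)-K(x_c\mid\tilde x_c,v').$$
Since $\xi_+\le2^\xi$, it suffices to show that $\mathbb E\,2^{\xi_1}$ and $\mathbb E\,2^{\xi_2}$ are $O(1)$.

By (F2), $2^{K(u\mid x_c,v')}=O(1/\Pr[\tilde x_c=u])$. As $\tilde x_c$ is independent of $v$,
$$\mathbb E[2^{\xi_1}\mid v]\le O(1)\sum_u2^{-K(u\mid x_c,v)}=O(1).$$

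Given $(\tilde x_c,v)$, the string $v'$ is obtained by paraphrasing the cells $S'\setminus S$ of $v$. Its conditional law is thus computable from $v$. Hence
$$p(u\mid\tilde x_c,v)=\mathbb E\bigl[2^{-K(u\mid\tilde x_c,v')}\bigm|\tilde x_c,v\bigr]$$
is lower semicomputable and sums to at most $1$ over $u$. Applying (F2) at $u=x_c$ gives $\mathbb E\,2^{\xi_2}=O(1)$. This proves (4).

*Step 5 (Sampling).* For $c\in J$ put $\gamma_c=f(J_{<c}\cup c)-f(J_{<c})$. Let
$$G=f(U)-f(\varnothing),\qquad G'=f(J)-f(J\setminus U).$$
Expand both as telescoping sums over $c\in U$ in increasing order. Apply (4) to the two inclusions
$$U_{<c}\ \subseteq\ J_{<c}\ \subseteq\ (J\setminus U)\cup U_{<c}.$$
The total expected error is $O(t^3)$, so $G\gtrsim\sum_{c\in U}\gamma_c\gtrsim G'$.

Given $\tilde x$, the numbers $\gamma_c-\theta H_W(x_c)$ for $c\in J$ do not depend on $U$. Each is $O(g)$ in absolute value, and their total is $B_j-A_j$. Their sum over $U$ therefore has standard deviation $O(g\sqrt t)=O(t^{7/2})$ and mean
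$$\Delta=\frac{B_j-A_j}{L-j+1}.$$
Since $k_U\approx\theta H_W(x_U)$, we conclude that
$$G-k_U\ \gtrsim\ \Delta\ \gtrsim\ G'-k_U.\tag{5}$$

*Step 6 (Embedding one block).* Let $S$ be $\varnothing$ or $J\setminus U$, and let $\hat w^S$ be $w^S$ with $x_U$ replaced by $y_U$. Let $v$ now consist of $z,J,U$ and the part of $w^S$ outside $U$. By (F1), the three quantities
$$f(S),\qquad f(S\cup U),\qquad K(\hat w^S\mid z,J\setminus U)$$
equal a common term plus $K(x_U\mid v)$, $K(\tilde x_U\mid v)$ and $K(y_U\mid v)$ respectively, up to $O(t^2)$.

Given $U$, both $P_j$ and $\tilde x_U$ are independent of $v$. Apply (S2) to $\mathrm{Embed}_0$ with condition $v$, and apply (2) at length $b$. This gives
$$K(\hat w^S\mid z,J\setminus U)\approx\min\{f(S)+k_U,\ f(S\cup U)\}.$$
For the two choices of $S$, this reads
$$A_{j+1}\approx A_j+\min\{0,\,G-k_U\},\qquad B_{j+1}\approx B_j+\min\{0,\,k_U-G'\}.$$

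*Step 7 (The invariant).* Combining Step 6 with (5),
$$A_j+\min\{0,\Delta\}\lesssim A_{j+1}\lesssim A_j,\qquad B_j+\min\{0,-\Delta\}\lesssim B_{j+1}\lesssim B_j .$$
Both $A_j+\Delta$ and $B_j-\Delta$ lie between $A_j$ and $B_j$. So both lower bounds are at least $\Phi_j$, and $\Phi_{j+1}\approx\Phi_j$.

Summing over $j$ gives $\mathbb E|\Phi_{L+1}-\Phi_1|=O(ne(n))$. Up to $O(\log n)$,
$$\Phi_{L+1}=K(y\mid z),\qquad\Phi_1=\min\{K(x\mid z)+\theta H_W(x),\ K(\tilde x\mid z)\}.$$
With (2), this proves (S2).

*Step 8 (Concentration).* Return to the actual seed distribution. Generate the body from $r_1,\dots,r_N$ and $L$ independent long uniform strings whose prefixes are the $P_j$. Changing one of these variables affects at most three blocks, so it changes $K(y\mid z)$ by $O(t^5)$. By McDiarmid's inequality, a deviation of $n/t$ from the mean has probability $e^{-\Omega(n/t^{12})}\le2^{-n^{2/3}}$. ∎

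Apply Lemma 10 three times, starting from Lemma 9. The slow scheme is then used only at length $O((\log\log\log n)^4)=o(\log\log n)$. We obtain a polynomial-time scheme $\mathrm{Embed}_*$ with error $(\log\log\log n)^{-1/2}$.

### 4.3 Exact Restoration

Below the threshold, $\mathrm{Embed}_*$ loses $o(n)$ bits of the covertext. A hash can restore them, but writing the hash must not destroy further information. We make room for it by compressing randomly chosen pieces of the covertext.

*Proof of Theorem 7.* We may assume that $\varepsilon\le1$ is rational. Take $\rho\ge1-\varepsilon/(2\Lambda)$, keep $t$ and $g$ as above, and put
$$q=\lceil\log\log\log\log n\rceil,\qquad u=g\lfloor n/(gq^2)\rfloor,\qquad\lambda=\lfloor(\Lambda-\varepsilon/4)u\rfloor .$$
Then $qu=o(n)$, and the additive error of $\mathrm{Embed}_*$ is $o(u)$.

*Step 1 (The encoder).* Take a head of length $s$, where $s\ge\lceil\Lambda\rceil u$ is least with $g\mid n-s$. Cut the body into cells of $g$ letters. Parse $P=(\xi,\eta,P^\circ)$, where $\xi$ is a permutation seed as in Lemma 10 and $\eta$ has $\lambda$ bits. Note that $|\xi|=o(u)$.

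The first $q$ groups of $u/g$ values of the permutation define disjoint *pieces* $S_1,\dots,S_q$ of $u$ letters each. Let $J_j$ be the set of cells outside $S_1\cup\dots\cup S_{j-1}$, and let $x^\circ=x_{J_{q+1}}$.

Regard $\eta$ as an element of $\mathbb F_{2^\lambda}$, a field constructible in polynomial time [15]. Let $\varphi_\eta(v)$ be the value at $\eta$ of the polynomial whose coefficients spell $v$. Two distinct strings of equal length at most $n$ collide for $O(n)$ values of $\eta$.

The stegotext has three parts.

- The head holds $\xi$ and $\eta$.
- The pieces jointly hold the original head of $x$ and the values $\varphi_\eta(x^\circ),\varphi_\eta(x_{S_1}),\dots,\varphi_\eta(x_{S_q})$. These take $q\lambda+O(u)\le qu\Lambda$ bits, since $q\to\infty$.
- The remaining positions hold $y^\circ=\mathrm{Embed}_*(x^\circ,P^\circ)$. This is defined because $\varepsilon n-o(n)\le|P^\circ|\le\rho H_W(x^\circ)$.

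Part (a) follows.

*Step 2 (The complexity law).* Let $P$ be uniform of a given length. For each $\xi$, Lemma 10 shows that, except with probability $o(\delta)$,
$$K(y^\circ)=\min\{K(x^\circ)+|P^\circ|,\ \kappa(x^\circ)\}+o(u).\tag{6}$$
Removing the superscripts changes each quantity by $o(n)$. So there are integers $m_1,m_2$, within $o(n)$ of the value claimed in (b), such that $m_1\le K(y)\le m_2$ for all but a $\delta$ fraction of payloads. The sets $\{P:K(y)<m_1\}$ and $\{P:K(y)\le m_2\}$ are enumerable from $x$ and $O(\log n)$ bits. Lemma 2 gives (b).

*Step 3 (Short lists).* Assume the inequality in (c). The first term then attains the minimum in (6), and (F1) gives
$$K(x^\circ\mid y^\circ)\le K(x^\circ)+|P^\circ|-K(y^\circ)+O(\log n)=o(u).$$

The same inequality implies $K(x)\le(\Lambda-\varepsilon)n+O(\log n)$. Fix $J=J_j$ and put $\beta_c=K(x_c\mid x_{J_{<c}},J)=O(g)$ for $c\in J$. Applying (F1) once per cell gives
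$$\sum_{c\in J}\beta_c\le K(x)+O(nt/g)=K(x)+o(n).$$
For a uniform permutation, $S_j$ is a uniform subset of $u/g$ cells of $J$, and $g|J|=n-o(n)$. Thus $\sum_{c\in S_j}\beta_c$ has mean at most $(\Lambda-\varepsilon+o(1))u$. By Hoeffding's inequality it exceeds its mean by $\varepsilon u/4$ with probability $2^{-\Omega(u/g)}$. The actual seed at most doubles this probability.

Concatenate the programs for the cells of $S_j$ in increasing order. We find that, except with probability $o(\delta)$ over $(\xi,P^\circ)$, all the numbers
$$K(x^\circ\mid y^\circ)\qquad\text{and}\qquad K(x_{S_j}\mid x_{J_{j+1}},\xi,n)\quad(1\le j\le q)\tag{7}$$
are at most $\lambda-\varepsilon u/4$.

*Step 4 (Restoring the covertext).* The restorer reads $\xi$, $\eta$, the original head and the hash values from $y$. It then recovers $x^\circ,x_{S_q},\dots,x_{S_1}$ in this order. At each stage it enumerates the strings of the right length whose complexity, under the condition shown in (7), is at most $\lambda-\varepsilon u/4$. It takes the first one with the right hash value.

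For fixed $x,\xi,P^\circ$, the lists defined by the true conditions do not depend on $\eta$. Each has at most $2^{\lambda-\varepsilon u/4}$ members. A false match therefore has probability $O(qn2^{-\varepsilon u/4})=o(\delta)$.

So the restorer outputs $x$ for all but a $\delta$ fraction of payloads. The set of these payloads is enumerable from $x$ and $|P|$, and by Lemma 2 it contains every typical payload. For such payloads, fixed programs convert $y$ into $(x,P)$ and back. This proves (c). ∎

## 5 The Capacity of Additive Embedding

Fix a substitution cost $d:\Sigma^2\to[0,\infty)$ with $d(a,a)=0$, and a budget $D>0$.

**Definition 11 (Budgeted Encoder).** An *encoder of rate $R$* maps every $(x,P)\in\Sigma^n\times\{0,1\}^{\lfloor Rn\rfloor}$ to some $y\in\Sigma^n$ with $\sum_id(x_i,y_i)\le Dn$. For $\alpha>0$, put
$$C(\alpha)=\inf_{(X,Z):\ H(X\mid Z)\le\alpha}\ \ \max_{W:\ \mathbb E\,d(X,Y)\le D}\ \bigl[H(Y\mid Z)-H(X\mid Z)\bigr].$$
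Here $X$ takes values in $\Sigma$, $Z$ takes finitely many values, and $Y$ is drawn from $W(\cdot\mid X)$, conditionally independently of $Z$. The matrix $W$ may have real entries.

The variable $Z$ represents structure in the covertext that a short program knows and the encoder does not.

### 5.1 General Alphabets

**Theorem 12.**

*(a) If $0<R<C(\alpha)$, there is a polynomial-time encoder of rate $R$ with a polynomial-time extractor that always recovers $P$. It satisfies $K(y)=K(x,P)+O(1)$ whenever $K(x)\le\alpha n$ and $P$ is typical for $x$.*

*(b) Let $C'>C(\alpha)$. For every computable encoder, of any rate, and all large $n$, there is an $x$ with $K(x)\le\alpha n$ such that $K(y)\le K(x)+C'n$ for every $P$ typical for $x$.*

Thus (1) is attainable below $C(\alpha)$ and fails by $\Omega(n)$ above it.

*Proof.*

*Step 1 (Choosing the paraphraser).* Represent $(X,Z)$ by the law $\omega$ of the conditional distribution $p$ of $X$ given $Z$. The objective becomes
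$$\Gamma(\omega,W)=\int\bigl(H(pW)-H(p)\bigr)\,d\omega(p).$$
It is continuous, linear in $\omega$ and concave in $W$. For a distribution $Q$ on $\Sigma$, let $\Omega(Q)$ be the nonempty, convex, weakly compact set of laws with mean $Q$ and $\int H\,d\omega\le\alpha$.

Finitely supported laws are dense in $\Omega(Q)$. To see this, split each $p$ among the vertices of its cell in a fine triangulation. This keeps the mean and does not increase $\int H\,d\omega$.

Put $\Gamma_*(Q,W)=\min_{\omega\in\Omega(Q)}\Gamma(\omega,W)$. For a continuous convex–concave function on compact convex sets, minimum and maximum may be exchanged [17]. So each $Q$ has a matrix $W$ within budget with $\Gamma_*(Q,W)\ge C(\alpha)$.

Choose $\varepsilon>0$ with $2\varepsilon<R$ and $R+2\varepsilon<C(\alpha)$. Mixing $W$ slightly with the identity and rounding gives a rational $W$ with
$$\mathbb E_{Q,W}\,d<D,\qquad\Gamma_*(Q,W)>R+2\varepsilon.\tag{8}$$
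By compactness $\Gamma_*(\cdot,W)$ is lower semicontinuous, so (8) persists near $Q$. The simplex is therefore covered by finitely many closed rational boxes, on each of which a single rational $W$ satisfies (8).

*Step 2 (The paraphrase is complex enough).* Let $x$ have letter frequencies $Q$. Taking $Z=X$ shows that $H_W(x)\ge n\Gamma_*(Q,W)$. We claim that if $K(x)\le\alpha n+O(\log n)$, then also
$$\kappa(x)\ge K(x)+n\Gamma_*(Q,W)-o(n).\tag{9}$$
The argument follows [1, 14].

Let $m=\lceil\kappa(x)+n^{2/3}\rceil$. Let $\mathcal A$ be the set of texts $v$ with frequencies $Q$ and $\Pr[K(\tilde v)\le m]>1-1/n$. It is enumerable from $n,m,Q$ and contains $x$ by (2). Hence $\log|\mathcal A|\ge K(x)-O(\log n)$.

Let $X^n$ be uniform on a subset of $\mathcal A$ of size $\min\{|\mathcal A|,\lfloor2^{\alpha n}\rfloor\}$, and let $Y^n$ be its paraphrase. With probability at least $1-1/n$, $Y^n$ lies in a fixed set of at most $2^m$ texts. So $H(Y^n)\le m+O(1)$.

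Take a uniform index $I$ and set $Z=(I,X_{<I})$. Then $X_I\sim Q$ and $nH(X_I\mid Z)=H(X^n)\le\alpha n$. Therefore
$$H(Y^n)\ge\sum_iH(Y_i\mid Y_{<i},X_{<i})=nH(Y_I\mid Z)\ge H(X^n)+n\Gamma_*(Q,W).$$
Since $H(X^n)\ge K(x)-O(\log n)$, this proves (9).

*Step 3 (Achievability).* Reserve a constant number of initial letters. Choose $W$ from the finite table according to the frequencies of the remaining text. Write its index in the reserved letters, and apply Theorem 7 to the rest.

By (8) and the bound on $H_W$, this encoder is defined and within budget for every $x$. By (9), Theorem 7(c) applies whenever $K(x)\le\alpha n$. The overwritten letters cost $O(1)$ bits. This proves (a).

*Step 4 (A hidden pattern).* For (b), choose $(X,Z)$ whose inner maximum $V$ is below $C'$. By compactness, this maximum is upper semicontinuous in the joint law. Letting $Z$ reveal $X$ with small probability and then rounding, we may assume that the joint law $p$ is rational and that $H(X\mid Z)<\alpha$.

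Draw $n$ independent pairs $(x_i,z_i)$ from $p$. Draw an independent uniform $P$, and let $y$ be the encoder's output. Let $\hat p$ be the empirical distribution of the triples $(z_i,x_i,y_i)$. Call $(z,x,P)$ *good* if, for all $\zeta,a,a'$,
$$|\hat p_X(a)-p_X(a)|\le n^{-1/6},\qquad|\hat p(\zeta,a,a')-\hat p_{XY}(a,a')\,p(\zeta\mid a)|\le n^{-1/6}.$$
Given $(x,P)$, the $z_i$ are independent with laws $p(\cdot\mid x_i)$. By Hoeffding's inequality, goodness fails with probability $e^{-\Omega(n^{2/3})}\le\delta^2$.

As $n\to\infty$, every limit of good empirical distributions is a Markov chain $Z\to X\to Y$ that extends $p$ and meets the budget. So on good triples the empirical conditional entropy satisfies
$$\hat H(y\mid z)\le H(X\mid Z)+V+o(1).\tag{10}$$

*Step 5 (The pattern can be made simple).* Fix the first $z$ of positive probability given which goodness fails with probability at most $\delta^2$. Since the encoder is computable, $z$ is computable from $n$ and $|P|$.

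Draw $x$ given this $z$. With probability at least $1-\delta$, all but a $\delta$ fraction of payloads are good with $x$. By (F2), $K(x)\ge-\log p(x\mid z)-2$ with probability at least $3/4$. Fix an $x$ with both properties.

Goodness gives $-\log p(x\mid z)=nH(X\mid Z)+o(n)$. Together with the upper bound in (F2), this yields
$$K(x)=nH(X\mid Z)+o(n)\le\alpha n .$$
By Lemma 2, every typical payload is good. For such a payload, describe $y$ by its joint letter counts with $z$ and its index among the at most $2^{n\hat H(y\mid z)}$ texts with those counts. By (10),
$$K(y)\le K(x)+Vn+o(n)\le K(x)+C'n.\qquad∎$$

### 5.2 Binary Texts

**Corollary 13.** *For $\Sigma=\{0,1\}$, Hamming cost and $0<p,D\le1/2$,*
$$C(h(p))=h(p*D)-h(p).$$

*Proof.* For the upper bound, let $X$ be uniform and let $Z$ be $X$ flipped with probability $p$. Then $X\oplus Z$ is independent of $(X,Y)$. Every $W$ within budget thus has $\Pr[Y\ne Z]\le p*D$, so $H(Y\mid Z)\le h(p*D)$.

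For the lower bound, let $W$ flip each bit with probability $D$. Mrs. Gerber's lemma [22] states that $H(X\mid Z)=h(p')$ implies $H(Y\mid Z)\ge h(p'*D)$. The difference $h(p'*D)-h(p')$ is the mutual information between a Bernoulli($D$) bit and a copy flipped with probability $p'$. It is therefore nonincreasing for $p'\in[0,1/2]$. ∎

Table 1 compares this capacity with two classical rates. Not knowing the structure of the covertext has a real cost.

| Budget $D$ | Overwriting allowed: $h(D)$ | Reversible, known Bernoulli($p$) host [8]: $h(p+D)-h(p)$ | Additive whenever $K(x)\le h(p)n$ |
|---|---|---|---|
| 0.01 | 0.081 | 0.029 | 0.023 |
| 0.05 | 0.286 | 0.134 | 0.107 |
| 0.10 | 0.469 | 0.242 | 0.197 |

*Table 1: Payload bits per letter for $p=0.11$, so that $h(p)\approx1/2$.*

The result also has a purely combinatorial form.

**Corollary 14 (Lossless Expanders with Short Edges).** *Let $0<R<h(p*D)-h(p)$ and $k=\lfloor Rn\rfloor$. There is a polynomial-time map $F:\{0,1\}^n\times\{0,1\}^k\to\{0,1\}^n$ that changes at most $Dn$ bits of its first argument and satisfies*
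$$|F(\mathcal A\times\{0,1\}^k)|\ge(1-\delta)\,2^k|\mathcal A|\qquad\text{whenever }|\mathcal A|\le2^{h(p)n}.$$
*For $R>h(p*D)-h(p)$ no such map exists, regardless of running time.*

*Proof.* Use Theorem 7 with bit flips of rational probability slightly below $D$. Lemma 10 is uniform in its condition. Hence (9) and the proof of Theorem 7(c) remain valid when one extra string is added to all conditions and given to the restorer. Let this string be a list of $\mathcal A$. Every $x\in\mathcal A$ then has conditional complexity at most $h(p)n+O(\log n)$. So the restorer and the extractor invert $F$ on all but a $\delta$ fraction of $\mathcal A\times\{0,1\}^k$.

For the converse, run Steps 4 and 5 of Theorem 12 with $V<R$. The existence of $z$ does not use computability. Let $\mathcal A$ consist of the $x$ with $p(x\mid z)>0$ that are good with all but a $\delta$ fraction of payloads. Then $|\mathcal A|=2^{nH(X\mid Z)+o(n)}\le 2^{h(p)n}$. By (10), its image has size at most $(\delta2^k+2^{Vn+o(n)})|\mathcal A|=o(2^k|\mathcal A|)$. ∎

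## 6 Discussion and Conclusion

Inequality (1) can be enforced on all covertexts of complexity at most $\alpha n$ up to the rate $C(\alpha)$, and no further. Restricting the encoder to polynomial time does not lower this rate.

The results also bear on detection. The Quadroculars score of [16] is meant to estimate $K(y)-K(x)$. For the embedding of Theorem 7, this difference exceeds that of a payload-free paraphrase by at most $o(n)$. Once $|P|\ge\kappa(x)-K(x)$, the two agree to within $o(n)$, and further payload adds nothing at linear order. Even exact values of $K(x)$ and $K(y)$ then give no linear margin between hiding and ordinary rewriting. This concerns one statistic and is not a claim of cryptographic security.

**Limitations.** Theorem 4 covers arbitrary computable paraphrasers, but the polynomial-time result needs a memoryless one, and the capacity formula needs a letterwise cost. The error terms decay far too slowly for practical use. Extraction of the payload is efficient, whereas restoration of the covertext is only computable. An efficient restorer would distinguish the outputs of pseudorandom generators with short seeds from uniform strings, on which restoration succeeds with probability at most $2^{-|P|}$.

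**Future work.** It remains open whether the $O(\log n)$ precision of Theorem 4 can be reached in polynomial time above the threshold. Another question is which autoregressive paraphrasers satisfy a version of (4), the inequality on which the composition rests.
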